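# Turning model selection instability into risk reduction in Gaussian longitudinal regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is common advice to combine models when selection is unstable under data perturbation. We prove a finite-sample form of this advice for Gaussian errors and a fixed design. When the covariance is known, any estimator of the mean can be corrected by an explicit signed combination of refits on perturbed data. At every mean, the risk then falls by at least the expectation of an observable instability measure. For all-subsets AIC or BIC with a full-rank design, it falls by at least $c$ times the expected perturbation instability due to selection. The constant $c>0$ is small, but it depends only on the extreme eigenvalues of the normalized Gram matrix. When these are bounded away from zero and infinity, a fixed fraction of the gap between AIC and the best subset is closed, whatever the mean and the number of predictors. The order of the bound is optimal, some dependence on the design is unavoidable, and convex weights cannot attain the bound even for orthogonal predictors. With an estimated within-subject covariance, the two instability bounds hold conditionally on the residuals whenever the estimate meets two accuracy conditions.

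**Keywords:** Best subset selection; Longitudinal data; Model combining; Model selection diagnostics; Perturbation instability; Risk domination

## 1 Introduction

A longitudinal analysis usually reports estimates from a model chosen with the same data. A small change in the responses can alter the choice and make the estimates jump. Following Breiman (1996) and Yuan and Yang (2005), Liu and Yang (2012) measure this effect by perturbing the data. They advise keeping the selected model when instability is low and combining when it is high, and they warn that combining can lose when the best model is easy to identify. The advice rests on numerical evidence, since instability does not enter their risk bounds. It leaves open whether instability guarantees a gain, how large the gain is, and whether it must be paid for at other parameter values.

Much of the theory of combining addresses different comparisons. Oracle inequalities compare a combination with the best candidate, up to a remainder (e.g., Leung and Barron, 2006). Peng and Yang (2022), G. Cui and Yang (2026) and B. Cui and Yang (2026) compare oracle averaging with oracle selection. Soloff *et al.* (2024) and Barber and Samworth (2026) show that ensembles are stable, which does not by itself order the risks.

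A direct comparison with the selected model is a question of domination. Discontinuous estimators of a normal mean are inadmissible by the complete class theorem of Brown (1971), but that theorem gives neither a better estimator nor the size of the gain. Sclove *et al.* (1972) improve on a preliminary test of three or more restrictions by Stein shrinkage. The result closest to ours is due to Chen *et al.* (2023). For known variance and nested models whose dimensions differ by at least three, they show that stacking dominates AIC and BIC. Their bound on the gain includes a multiple of the search degrees of freedom of Tibshirani (2015). The proof relies on nesting and on the dimension gaps, and all-subsets selection has neither.

This paper has two aims. The first is to convert instability into risk reduction for an arbitrary procedure, treated as a black box. The second is to show that, for all-subsets selection, the reduction is proportional to a population version PIE of Liu and Yang's perturbation instability. With Gaussian errors, known covariance and a full-rank design, our estimator $\tilde f$ and the selected fit $\hat f$ satisfy

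$$R(\tilde f)\le R(\hat f)-\frac{\kappa_-^3}{5000\,\kappa_+}\,\mathrm{PIE}\qquad\text{at every mean},$$

where $\kappa_-$ and $\kappa_+$ are the extreme eigenvalues of the normalized Gram matrix. To our knowledge, this is the first domination bound for all-subsets selection with correlated predictors whose constant is free of the dimension.

The construction uses a local correction that changes sign. Shao and Strawderman (1994, 1996) used that idea to improve the positive-part James–Stein estimator and the estimator of a positive normal mean. What is new here is an inequality that allows such corrections to be superposed for any estimator, and a geometric argument showing that every jump of all-subsets selection is visible along the individual predictors.

Section 2 describes the problem and Section 3 the instability measures. The algorithm and its risk bounds are in Section 4. Section 5 shows what cannot be improved, and Section 6 concludes. Proofs are collected in an appendix.

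## 2 Problem setup

Subject $i=1,\dots,m$ has $n_i$ responses $Y_i=f_i+e_i$, with independent errors $e_i\sim N(0,V_i)$. Stacking the subjects gives

$$Y=f+e\in\mathbb R^N,\qquad e\sim N(0,V),$$

with $V$ positive definite. The predictors $x_1,\dots,x_p\in\mathbb R^N$ are fixed and linearly independent, and they span a space $\mathcal M$. The mean $f$ is arbitrary, so every candidate model may be wrong. Write $\langle a,b\rangle_V=a^TV^{-1}b$. We use the loss of Liu and Yang (2012) at the observed design,

$$L(\hat f)=\|\hat f-f\|_V^2=\sum_i(\hat f_i-f_i)^TV_i^{-1}(\hat f_i-f_i),\qquad R(\hat f)=EL(\hat f).$$

Let $r$ be the ordinary least squares residual of $Y$ on $\mathcal M$. The working covariance $\widehat V$ is any measurable positive definite function of $r$. This includes choosing a covariance structure by AIC or BIC and fitting it by ML or REML under the full mean model. Inner products and norms without a subscript refer to $\widehat V$, so $\langle a,b\rangle=a^T\widehat V^{-1}b$. We say that $V$ is *known* when $\widehat V=V$.

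For $A\subseteq\{1,\dots,p\}$, let $P_A$ be the orthogonal projection onto the span of $\{x_j:j\in A\}$ in this inner product. Let $P$ be the projection onto $\mathcal M$. Given $\lambda\ge1$, the *all-subsets estimator* is $\hat f=P_{\hat A(Y)}Y$, where $\hat A(y)$ minimizes

$$\mathrm{IC}_A(y)=\|y-P_Ay\|^2+\lambda|A|. \tag{1}$$

Ties are broken in a fixed order. With the covariance held at $\widehat V$, AIC has $\lambda=2$ and BIC has $\lambda=\log N$.

## 3 Instability measures

### 3.1 Perturbation instability due to selection

Let $Y^*=Y+\epsilon Z$, where $Z\sim N(0,\widehat V)$ given the data. In a mixed-effect model, this perturbs the random effects and the errors by the same relative amount. Holding $\widehat V$ fixed, we compare selecting again with refitting the original model:

$$\mathrm{PIE}=\lim_{\epsilon\downarrow0}\frac1\epsilon\,E\left\{\|P_{\hat A(Y^*)}Y^*-P_{\hat A(Y)}Y^*\|\ \Big|\ r\right\}. \tag{2}$$

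As in Liu and Yang (2012), this is the slope at zero of a mean absolute deviation. Our version concerns the whole fitted vector and isolates selection by a difference. It also averages over the data given $r$, without which the slope would be zero almost surely. Lemma 3 shows that the limit exists and is positive. For known $V$ it is nonrandom and equals $\sqrt{2/\pi}$ times the search degrees of freedom.

### 3.2 Excess instability of an arbitrary procedure

Now let $\hat f:\mathbb R^N\to\mathbb R^N$ be any measurable estimator, such as the result of stepwise search or cross-validation. Choose unit vectors $v_1,\dots,v_d\in\mathcal M$, a perturbation size $0<\tau\le1/2$, and tolerances $\eta\ge1$ and $\zeta\ge0$ for the error in $\widehat V$. All of these may depend on $r$. Let $\kappa_-$ and $\kappa_+$ be the extreme eigenvalues of the matrix $(\langle v_j,v_k\rangle)$. Define

$$g_j(y)=\langle v_j,\hat f(y)-y\rangle,\qquad H_j(y)=\frac1\tau\int_0^\tau\{g_j(y+tv_j)-g_j(y-tv_j)\}\,dt.$$

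Thus $H_j$ is the average response of $\hat f$ to a perturbation along $v_j$, less the response of the full-model fit. These perturbations leave $r$ and $\widehat V$ unchanged.

Let $B_j(y)\ge1$ be any measurable function such that

$$B_j(y)\ge\zeta+|g_j(y+tv_j)|\quad\text{for almost all }|t|\le1/2 .$$

Put $\rho_j=2\eta B_j$ and $s_j=\operatorname{sign}H_j$. The *excess instability* is

$$\psi_j=\left\{\frac{|H_j|-2\zeta}{\eta}-5\tau\rho_j^2\right\}_+, \tag{3}$$

with $\psi_j=0$ where $B_j=\infty$. It is computed from the data alone.

For known $V$ we may take $\eta=1$ and $\zeta=0$, so that $\psi_j=(|H_j|-20\tau B_j^2)_+$. Near a jump of a locally bounded estimator, $H_j$ stays of the order of the jump as $\tau\to0$, while the allowance $20\tau B_j^2$ vanishes.

## 4 Combining refits on perturbed data

### 4.1 The algorithm

1. For each $j$, apply the procedure to the perturbed data $Y_t=Y+tv_j$ and obtain $\psi_j$, $s_j$ and $\rho_j$ along this line.

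2. Compute
$$b_j=\int\operatorname{sign}(t)\,\psi_j(Y_t)\left[\frac{s_j(Y_t)}{\tau}1\{|t|\le\tau\}-3\tau\rho_j(Y_t)^2\,1\{|t|\le1/\rho_j(Y_t)\}\right]dt. \tag{4}$$

3. Report
$$\tilde f=\hat f+\frac1{16\eta\kappa_+}\sum_{j=1}^d b_jv_j. \tag{5}$$

Like bagging, the algorithm pools refits on perturbed data, but its weights have both signs. For rule (1), the first term in (4) pulls the estimate toward a rival model when the two nearly tie. The second pushes it slightly away from the rival over a wider range. That push prevents a loss when the better model is easy to identify.

### 4.2 A risk bound for any procedure

Two conditions control the working covariance. Both are properties of $r$.

**Condition 1:** *$\eta^{-1}V\le\widehat V\le\eta V$ in the nonnegative definite order.*

**Condition 2:** *There is a number $\gamma\in[\eta^{-1},\eta]$ such that, for all $j$ and all $y\in r+\mathcal M$,*
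$$|\gamma^{-1}\langle v_j,\hat f(y)-y\rangle_V-g_j(y)|\le\zeta .$$

They hold in the following cases.

1. If $V$ is known, they always hold.

2. Suppose $V=\sigma^2V_0$ and $\widehat V=\hat\sigma^2V_0$. They hold for every $\zeta\ge0$ whenever $\gamma=\hat\sigma^2/\sigma^2$ lies in $[\eta^{-1},\eta]$. In the example of Liu and Yang (2012, Section 4.2), both variances lie in a known interval. The conditions then hold with probability one if $\eta$ is the ratio of its endpoints.

3. For the all-subsets estimator, suppose $(1-\epsilon)V\le\widehat V\le(1+\epsilon)V$ with $\epsilon\le1/2$. Let $\Delta$ be the $V$-distance between the full-model generalized least squares fits under $V$ and $\widehat V$. The conditions hold with $\eta=2$ if $\epsilon\sqrt{\lambda p}+2\Delta\le\zeta$, as verified in the appendix.

**Theorem 1** *Let $\hat f$ be any measurable estimator. For every $f$, and every $r$ at which Conditions 1 and 2 hold,*

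$$E\{L(\hat f)-L(\tilde f)\mid r\}\ \ge\ \frac1{16\eta\kappa_+}\sum_{j=1}^dE\{\psi_j(Y)^2\mid r\}.$$

*In particular, if $V$ is known and we take $\eta=1$ and $\zeta=0$, then at every $f$*

$$R(\tilde f)\le R(\hat f)-\frac1{16\kappa_+}\sum_{j=1}^dE\left(|H_j|-20\tau B_j^2\right)_+^2 .$$

For known $V$, therefore, the correction never increases the risk. It lowers the risk at every mean as soon as some $\psi_j$ is positive on a set of positive measure.

The theorem also covers a single quantity of interest $Q=a^Tf$, such as a treatment contrast. Let $V$ be known, and let $a^TY$ be the full-model estimator of $Q$, with standard error $\sigma_Q$. Given any estimator $\widehat Q$, take $d=1$, $v_1=Va/\sigma_Q$ and $\hat f=\widehat Qv_1/\sigma_Q$. Then $\widehat Q+\sigma_Qb_1/16$ improves the mean squared error of $\widehat Q$ by at least $\sigma_Q^2E\psi_1^2/16$.

### 4.3 A risk bound for all-subsets selection

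For rule (1), choose $\eta\ge1$ and run the algorithm with $d=p$ and

$$v_j=\frac{x_j}{\|x_j\|},\qquad B_j=1.01\sqrt\lambda,\qquad \zeta=\frac{\kappa_-\sqrt\lambda}{100},\qquad \tau=\frac{\kappa_-}{100\eta^3\sqrt\lambda}. \tag{6}$$

**Theorem 2** *Let $\hat f$ be the all-subsets estimator with $\lambda\ge1$, let $\tilde f$ be given by (5) and (6), and put $c=\kappa_-^3/(5000\,\kappa_+\eta^6)$.*

*(i) For every $f$, and every $r$ at which Conditions 1 and 2 hold,*
$$E\{L(\hat f)-L(\tilde f)\mid r\}\ge c\,\mathrm{PIE}>0 .$$

*(ii) Suppose $V$ is known, $\eta=1$ and $\lambda\ge2$. Let $R^*=\min_A\{R(P_AY)+(\lambda-2)|A|\}$. Then at every $f$,*
$$R(\tilde f)+c\,\mathrm{PIE}\ \le\ R(\hat f)\ \le\ R^*+\sqrt{2\pi}\,\mathrm{PIE}, \tag{7}$$
*and consequently*
$$R(\tilde f)-R^*\le(1-c/3)\{R(\hat f)-R^*\}. \tag{8}$$

The two sides of (7) justify the two halves of the diagnostic advice. For AIC, $R^*$ is the risk of the best subset, so low instability means that selection is nearly as good as that subset. This half is essentially the excess optimism bound of Tibshirani and Rosset (2019, Theorem 1). The left side is the new half: high instability yields a proportional gain, and one estimator collects it at all means simultaneously.

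The constant does not involve $N$, $p$, $\lambda$ or $f$. For example, a Gram matrix with entries $0.5^{|j-k|}$ has eigenvalues in $[1/3,3]$ for every $p$. The gain can grow linearly in $p$. For known $V$, orthogonal predictors and $f=0$, one has $\mathrm{PIE}=(2/\pi)p\sqrt\lambda e^{-\lambda/2}$.

For an estimated covariance, case 3 above shows that part (i) applies with probability tending to one if $\epsilon=o_P(p^{-1/2})$, $\Delta=o_P(1)$ and $\kappa_-$ stays away from zero. No data splitting is needed.

## 5 Limits on the gain from combining

We now ask when any estimator $\bar f$ can satisfy

$$R(\bar f)\le R(\hat f)-c'\,\mathrm{PIE}\qquad\text{for all }f. \tag{9}$$

**Theorem 3** *Let $V$ be known and let $\hat f$ be the all-subsets estimator.*

*(i) For every design and every $\lambda\ge2$, no estimator satisfies (9) with $c'>\sqrt{2\pi}$.*

*(ii) For $\lambda=2$ and every $c'>0$, there is a full-rank design, with $V=I$, for which no estimator satisfies (9).*

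*(iii) Suppose the predictors are orthogonal, and let $p\ge1$, $\lambda\ge1$ and $c'>0$. No combination $\bar f=\sum_AW_A(Y)P_AY$ with $W_A\ge0$ and $\sum_AW_A=1$ satisfies (9).*

By (i) and Theorem 2, the largest attainable $c'$ lies between $\kappa_-^3/(5000\kappa_+)$ and $\sqrt{2\pi}$ when $\lambda\ge2$. Part (iii) covers ARM weights, Akaike weights and Mallows weights applied to these fits. For orthogonal predictors, a combination with weights summing to one needs some negative weights to achieve (9).

The allowance $20\tau B_j^2$ in Theorem 1 also has the right order. For one $N(f,1)$ observation, $\hat f(y)=a\tanh(ay)$ is Bayes for the uniform prior on $\{-a,a\}$, so no estimator improves on it at both points. Near $y=0$ we may take $B_1=a+1$, and $H_1(0)=(a^2-1)\tau+O(\tau^3)$. Taking $a$ large and $\tau$ small shows that no construction can replace 20 by a number below 1.

## 6 Concluding remarks

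For Gaussian all-subsets selection with known covariance and a well-conditioned design, perturbation instability has a precise meaning. Up to constants, it bounds the regret of AIC, and it is an amount of risk that can be removed without a loss anywhere.

The results have limitations. The constants are small and have not been optimized, and we make no claim about the size of the gain in applications. The loss is evaluated at the observed design. With an estimated covariance, nothing is asserted when Conditions 1 and 2 fail, as may happen under a seriously misspecified correlation structure. Finally, Theorem 1 applies to stepwise search, but we have related its bound to PIE only for the exact minimizer of (1).

## Appendix: Proofs of the theorems

The first lemma treats one local correction. Its conclusion holds for every value of the tilt $\xi$, which is how the unknown mean enters.

**Lemma 1.** Let $\tau,\rho>0$ satisfy $a=\tau\rho\le1/5$, and put $w=1/\rho$. Let $\varphi(x)=\exp(\xi x-\omega x^2/2)$, with $\xi\in\mathbb R$ and $0\le\omega\le\rho^2/4$. Suppose $|G|\le\rho/2$ almost everywhere on $[-w,w]$, and put $H=\tau^{-1}\int_0^\tau\{G(x)-G(-x)\}dx$. Let $s=\pm1$ and $0<\psi\le sH-5\tau\rho^2$. Define

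$$k_h(x)=-h^{-1}\operatorname{sign}(x)1\{|x|\le h\},\qquad k=sk_\tau-3ak_w,\qquad K=|k_\tau|+3a|k_w|.$$

Then

$$\Lambda:=\int k\,(\varphi'-G\varphi)\ \ge\ \psi\max\left\{1,\ \frac5{16}\int K\varphi\right\}.$$

*Proof.* Put $C=\cosh(\xi w)-1\ge0$. For $0\le x\le w$, the power series give

$$\cosh(\xi x)-1\le(x/w)^2C,\qquad \sinh(|\xi|x)\le(x/w)(1+C).$$

In particular,

$$\int|k_h|\varphi\le2+\tfrac23(h/w)^2C\qquad(0<h\le w). \tag{10}$$

We have $\int k_h\varphi'=-D(h)/h$, where

$$D(h)=\varphi(h)+\varphi(-h)-2=2e^{-\omega h^2/2}\{\cosh(\xi h)-1\}-2(1-e^{-\omega h^2/2}).$$

Thus $|D(\tau)|\le2a^2C+\omega\tau^2$. Since $\omega w^2\le1/4$, also $D(w)\ge\frac74C-\omega w^2$. Using $4\omega\tau\le a\rho$, we get

$$\int k\varphi'\ge-\frac{|D(\tau)|}\tau+\frac{3aD(w)}w\ge\tfrac{13}4a\rho C-a\rho. \tag{11}$$

Next,

$$-\int kG\varphi=sH-s\int k_\tau G(\varphi-1)+3a\int k_wG\varphi .$$

For $x\ge0$ we have $|\varphi(x)-1|+|\varphi(-x)-1|\le2\sinh(|\xi|x)+\omega x^2$. Also $\omega\tau^2\le a/20$. Hence the second term is at most

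$$\frac\rho2\left\{a(1+C)+\frac{\omega\tau^2}3\right\}\le a\rho+\tfrac12a\rho C$$

in absolute value. By (10), the third is at most $3a\rho+a\rho C$ in absolute value. Adding (11), and noting that $\psi\le|H|\le\rho$, we obtain

$$\Lambda\ge sH-5a\rho+\tfrac74a\rho C\ge\psi(1+aC).$$

Finally, (10) gives $\int K\varphi\le2+6a+(2+\frac23a)aC\le\frac{16}5(1+aC)$. Both bounds follow. □

**Proof of Theorem 1.** Fix $r$ and $j$. Given $r$, the density of $Y$ on $r+\mathcal M$ is proportional to $\exp(-\|y-f\|_V^2/2)$. Condition further on the line $\{y_t=y_0+tv_j\}$ that contains $Y$, and regard all quantities as functions of $t$. The coordinate $t$ has a normal density $q_0$ with precision $\omega=\|v_j\|_V^2\le\eta$. With $G(t)=\langle v_j,\hat f(y_t)-y_t\rangle_V$, we have

$$\langle v_j,f-\hat f(y_t)\rangle_V=q_0'(t)/q_0(t)-G(t). \tag{12}$$

Let $u$ be a point with $\psi_j(u)>0$, and write $\rho=\rho_j(u)\ge2\eta$. We check the hypotheses of Lemma 1 for $G(u+\cdot)$ and $\varphi=q_0(u+\cdot)/q_0(u)$.

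- We have $\omega\le\eta\le\rho^2/4$.
- By Condition 2, $|G|\le\eta(|g_j|+\zeta)\le\rho/2$ almost everywhere within distance $1/2$ of $u$, and $1/\rho\le1/2$.
- Since $5\tau\rho^2<|H_j(u)|\le2B_j(u)\le\rho$, we have $\tau\rho<1/5$.
- By Condition 2, the quantity $H$ formed from $G(u+\cdot)$ satisfies $s_j(u)H\ge\gamma\{|H_j(u)|-2\zeta\}\ge\psi_j(u)+5\tau\rho^2$.

Denote the resulting kernels and integral by $k^u$, $K^u$ and $\Lambda^u$. All integrals in $u$ below are over $\{\psi_j>0\}$. Formula (4) reads $b_j(t)=\int\psi_j(u)k^u(t-u)\,du$.

The wide part of $K^u(x)$ is $3\tau\rho^21\{|x|\le1/\rho\}$, with $\rho\le1/(5\tau)$. Therefore, for every $t$,

$$\int K^u(t-u)\,du\le2+3\tau\int_{\mathbb R}\min\{(5\tau)^{-2},x^{-2}\}\,dx=\frac{22}5. \tag{13}$$

Moreover $\psi_j\le1/(5\tau)$, and $|G|\le1/(10\tau)$ almost everywhere on the support of $K^u(\cdot-u)$. So $b_j$ is bounded, and the double integrals below converge absolutely, uniformly over the lines.

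By (12) and Fubini's theorem, the expectation of $b_j\langle v_j,f-\hat f\rangle_V$ on the line is

$$T=\int\psi_j(u)q_0(u)\Lambda^u\,du .$$

The first bound of Lemma 1 gives $T\ge\int\psi_j^2q_0$. The Cauchy–Schwarz inequality, (13) and the second bound give

$$\int b_j^2q_0\le\frac{22}5\iint\psi_j(u)^2K^u(t-u)q_0(t)\,dt\,du\le\frac{22}5\cdot\frac{16}5\,T\le16T.$$

Averaging over the lines, $T_j=E\{b_j\langle v_j,f-\hat f\rangle_V\mid r\}$ satisfies

$$T_j\ge E(\psi_j^2\mid r),\qquad E(b_j^2\mid r)\le16T_j .$$

By Condition 1, $\|\sum_jb_jv_j\|_V^2\le\eta\kappa_+\sum_jb_j^2$. With $\alpha=1/(16\eta\kappa_+)$, expanding the loss yields

$$E\{L(\hat f)-L(\tilde f)\mid r\}\ge(2\alpha-16\eta\kappa_+\alpha^2)\sum_jT_j=\alpha\sum_jT_j .$$

This proves the first claim. The second follows by averaging over $r$. □

**Verification of case 3 in Section 4.2.** Condition 1 is immediate. The assumption also gives $|\langle a,b\rangle_V-\langle a,b\rangle|\le\epsilon\|a\|\|b\|$. Write $\hat f-y=(\hat f-Py)+(Py-y)$. Comparison with the full model in (1) gives $\|\hat f-Py\|^2\le\lambda p$.

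Let $P^V$ be the $V$-orthogonal projection onto $\mathcal M$. The vector $Py-P^Vy$ is constant on $r+\mathcal M$ and has $V$-norm $\Delta$. Hence $\langle v_j,Py-y\rangle=0$ and $|\langle v_j,Py-y\rangle_V|=|\langle v_j,Py-P^Vy\rangle_V|\le2\Delta$. Condition 2 follows with $\gamma=1$. □

Two more lemmas are needed for Theorem 2. Fix $r$. Selection and fitting depend on $y$ only through $z=Py$, so we work in the Euclidean space $(\mathcal M,\|\cdot\|)$. Let $q$ be the Gaussian density of $PY$ given $r$, and let $v_j=x_j/\|x_j\|$. Note that $0<\kappa_-\le1$. Part (i) of the next lemma is a familiar property of $\ell_0$-penalized fits (e.g., Blumensath and Davies, 2008).

**Lemma 2.** (i) Suppose $A$ minimizes (1) at $z$, and write $P_Az=\sum_{j\in A}\beta_jv_j$. Then $|\beta_j|\ge\sqrt\lambda$ for $j\in A$, and $|\langle v_j,z-P_Az\rangle|\le\sqrt\lambda$ for all $j$.

(ii) Suppose $A\ne A'$ both minimize (1) at $z$. Put $J=P_Az-P_{A'}z$ and $h_0=\kappa_-\sqrt\lambda/4$. Then $J\neq0$ and

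$$\sum_{j=1}^p\left(|\langle v_j,J\rangle|-h_0\right)_+^3\ge\frac{27}{64}\kappa_-^2\sqrt\lambda\,\|J\|^2 .$$

*Proof.* (i) Deleting $j\in A$ without refitting raises the squared residual by $\beta_j^2$. Adding $j\notin A$ without refitting the other coefficients lowers it by $\langle v_j,z-P_Az\rangle^2$. Neither change can improve the criterion. For $j\in A$, the inner product is zero.

(ii) Let $D$ be the symmetric difference of $A$ and $A'$. Write $J=\sum_j\delta_jv_j$ and $u_j=\langle v_j,J\rangle$. By (i), $|\delta_j|\ge\sqrt\lambda$ on $D$, so

$$\|J\|^2\ge\kappa_-\sum_j\delta_j^2\ge\kappa_-\lambda|D|>0 .$$

Outside $A\cup A'$ we have $\delta_j=0$. On $A\cap A'$ we have $u_j=0$, because both residuals are orthogonal to $v_j$. Thus

$$\|J\|^2=\sum_{j\in D}\delta_ju_j\le\kappa_-^{-1/2}\|J\|\Big(\sum_{j\in D}u_j^2\Big)^{1/2}.$$

Let $\bar u$ be the root mean square of the $u_j$ over $D$. The last two displays give $|D|\bar u^2\ge\kappa_-\|J\|^2$ and $\bar u\ge\kappa_-\sqrt\lambda=4h_0$.

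By the triangle inequality, the root mean square of $(|u_j|-h_0)_+$ over $D$ is at least $\bar u-h_0\ge3\bar u/4$. The cubic mean is no smaller. The sum is therefore at least $\frac{27}{64}|D|\bar u^3$, which gives the claim. □

Let $\Gamma$ be the set of $z$ at which exactly two models minimize (1). Since $\nabla(\mathrm{IC}_{A'}-\mathrm{IC}_A)=2J\ne0$, this set is a smooth hypersurface with unit normal $\pm J/\|J\|$. Let $\mu$ be its surface measure, which is counting measure when $p=1$. For a unit vector $v$ and measurable $F\ge0$, the area formula for the projection of $\Gamma$ onto $v^\perp$ states that

$$\int_{v^\perp}\sum_{t:\,z_0+tv\in\Gamma}F(z_0+tv)\,dz_0=\int_\Gamma F\,\frac{|\langle v,J\rangle|}{\|J\|}\,d\mu. \tag{14}$$

Put $S=\int_\Gamma\|J\|\,q\,d\mu$. Part (iii) below is an instance of the formula of Mikkelsen and Hansen (2018); we include its short proof.

**Lemma 3.** (i) Fix a unit vector $v$. On almost every line $z_0+tv$ there are at most $4^p$ ties for the minimum, and each is a transversal crossing of $\Gamma$. The function $t\mapsto\langle v,\hat f(z_0+tv)\rangle$ has slope $\|P_{\hat A}v\|^2$ between crossings and jumps upward by $|\langle v,J\rangle|$ at each crossing.

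(ii) $\mathrm{PIE}=\sqrt{2/\pi}\,S\in(0,\infty)$.

(iii) If $V$ is known, then $E\langle\hat f,Y-f\rangle=E|\hat A|+S$.

*Proof.* (i) Each difference $\mathrm{IC}_{A'}-\mathrm{IC}_A$ is a nonzero polynomial of degree at most two. It therefore has at most two zeros on almost every line, which gives the count.

Suppose three models tie for the minimum at $z$. Their fits are distinct by Lemma 2 and lie on the sphere $\{a:\langle a,z-a\rangle=0\}$, so they are not collinear. Two of the criterion differences then have independent gradients. Hence such points lie in finitely many submanifolds of codimension two, which almost every line misses.

Taking $F=1\{\langle v,J\rangle=0\}$ in (14) gives transversality. At a crossing from $A'$ to $A$, the derivative $2\langle v,J\rangle$ of $\mathrm{IC}_{A'}-\mathrm{IC}_A$ is positive, so the jump is upward.

(ii) The vector $PZ$ is standard normal in $\mathcal M$. Condition on $PZ=\ell v$ with $\|v\|=1$, and consider a line as in (i) with $z_0\perp v$. The norm in (2) vanishes unless $[t,t+\epsilon\ell]$ contains a crossing. Its integral against $q$ along the line, divided by $\epsilon$, thus tends to $\ell\sum\|J\|q$, the sum being over the crossings.

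For $\epsilon\le1$, this quotient is at most

$$4^p\ell\,\sup_t\,2(\|z_0+tv\|+\ell)\,q(z_0+tv)\le C_1\ell(1+\ell)e^{-C_2\|z_0\|^2},$$

with positive constants that do not depend on $v$. Dominated convergence and (14) give

$$\mathrm{PIE}=\int_\Gamma E|\langle PZ,J\rangle|\,q\,d\mu=\sqrt{2/\pi}\,S<\infty .$$

The empty model is selected near the origin and, by Lemma 2(i), only on a bounded set. So a set of lines of positive measure crosses $\Gamma$, and $S>0$.

(iii) Now $q$ is the standard normal density centred at $Pf$. Integration by parts along lines, together with (i) and (14), gives

$$E\{\langle v,\hat f\rangle\langle v,Y-f\rangle\}=E\|P_{\hat A}v\|^2+\int_\Gamma\frac{\langle v,J\rangle^2}{\|J\|}\,q\,d\mu .$$

Sum this over an orthonormal basis of $\mathcal M$. □

**Proof of Theorem 2.** (i) Lemma 2(i) gives $|g_j|\le\sqrt\lambda$, so the choice of $B_j$ in (6) is valid. Since $\lambda\ge1$,

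$$\tau+2\zeta+20\eta^3\tau B_j^2\le(0.01+0.02+0.21)\,\kappa_-\sqrt\lambda\le h_0. \tag{15}$$

Take a line in direction $v_j$ as in Lemma 3(i), with crossings $t_i$ and jumps $h_i=|\langle v_j,J\rangle|$. On it, $g_j(t)+t$ is nondecreasing and has these jumps. Therefore

$$H_j(t)\ge\sum_ih_i(1-|t-t_i|/\tau)_+-\tau .$$

The function $x\mapsto(x-h_0)_+^2$ is superadditive on $[0,\infty)$. By (3) and (15),

$$\eta^2\psi_j(t)^2\ge\sum_i\{h_i(1-|t-t_i|/\tau)-h_0\}_+^2 .$$

The $i$-th summand is symmetric about $t_i$, and its integral is $2\tau(h_i-h_0)_+^3/(3h_i)$. By Condition 1, for $|x|\le\tau$,

$$\tfrac12\{q(z+xv_j)+q(z-xv_j)\}\ge e^{-\eta\tau^2/2}q(z)\ge0.99\,q(z).$$

Now integrate over the lines. The factor $|\langle v_j,J\rangle|$ in (14) cancels the denominator $h_i$, and we get

$$\eta^2E(\psi_j^2\mid r)\ge0.99\cdot\frac{2\tau}3\int_\Gamma\frac{(|\langle v_j,J\rangle|-h_0)_+^3}{\|J\|}\,q\,d\mu .$$

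Summing over $j$ and applying Lemma 2(ii),

$$\eta^2\sum_jE(\psi_j^2\mid r)\ge0.99\cdot\frac9{32}\,\tau\kappa_-^2\sqrt\lambda\,S=0.99\cdot\frac{9\kappa_-^3}{3200\,\eta^3}\,S .$$

By Theorem 1 and Lemma 3(ii), the conditional gain is at least

$$0.99\cdot\frac9{51200}\sqrt{\frac\pi2}\,\frac{\kappa_-^3}{\kappa_+\eta^6}\,\mathrm{PIE}\ \ge\ c\,\mathrm{PIE}.$$

(ii) The left side of (7) follows from (i). For the right side, Lemma 3(iii) and $\lambda\ge2$ give, for every $A$,

$$R(\hat f)=E\|Y-\hat f\|^2-N+2E|\hat A|+2S\le E\,\mathrm{IC}_A(Y)-N+2S .$$

Here $E\,\mathrm{IC}_A(Y)-N=R(P_AY)+(\lambda-2)|A|$ and $2S=\sqrt{2\pi}\,\mathrm{PIE}$. This proves (7). It follows that $\mathrm{PIE}\ge\{R(\hat f)-R^*\}/3$, which yields (8). □

**Proof of Theorem 3.** (i) At $f=0$ we have $R^*=0$, so (7) gives $R(\hat f)\le\sqrt{2\pi}\,\mathrm{PIE}$. A larger gain would make the risk negative.

(ii) Take $N=p$ and $V=I$, and index the coordinates of $Y$ and $f$ by $j=1,\dots,p$. Let $\mathbf e_j$ be the coordinate vectors. Put $w_1=\mathbf e_1$ and $w_j=\mathbf e_1+\epsilon\mathbf e_j$ for $j\ge2$. Choose the predictors as the basis dual to the $w_j$. Model $A$ is then $\{z:w_j^Tz=0\text{ for }j\notin A\}$.

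For distinct numbers $a_1=0,a_2,\dots,a_p$, give the coordinates of $f$ independent priors

$$f_1\sim N(0,\nu_1),\qquad f_j\sim N(-a_j/\epsilon,\nu_2)\quad(j\ge2).$$

Fix $\delta>0$ and make the following choices in order.

- Choose $\nu_1$ so that $1/(1+\nu_1)\le\delta$.
- Choose $p$ and the grid $\{a_j\}$ so that $E\min_j(f_1-a_j)^2\le\delta$ and $E\min_j(Y_1-a_j)^2\le\delta$.
- Choose $\nu_2$ so that $(p-1)/(1+\nu_2)\le\delta$.

Then $E\|Y-E(f\mid Y)\|^2\le2\delta$, and the Bayes risk is at least $p-2\delta$.

Let $\epsilon\to0$, keeping the centred variables fixed. Then $w_j^TY\to Y_1-a_j$ and $w_j^Tf\to f_1-a_j$. A model that omits both $j$ and $k$ lies at distance at least $|(w_j-w_k)^TY|/(\sqrt2\epsilon)\to\infty$ from $Y$. So eventually at most one predictor is omitted, and

$$\limsup\|\hat f-Y\|\le\min_j|Y_1-a_j| .$$

Since $\|\hat f-Y\|^2\le2p$, we get $E\|\hat f-Y\|^2\le\delta+o(1)$. The prior average of the gain of any estimator over $\hat f$ is therefore at most

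$$E\|\hat f-E(f\mid Y)\|^2\le6\delta+o(1).$$

On the other hand, $R^*\le p-1+\min_j(w_j^Tf)^2$, and the minimum is at most $f_1^2$. By dominated convergence, the prior average of $R(\hat f)-R^*$ is at least $1-3\delta-o(1)$. In view of (7), inequality (9) would force $c'(1-3\delta)/3\le6\delta+o(1)$. This fails when $\delta$ and then $\epsilon$ are small enough.

(iii) Take $f=\sum_j\theta_jv_j$. The variables $z_j=\langle v_j,Y\rangle$ are independent $N(\theta_j,1)$. With $h=\sqrt\lambda$, selection applies $d_0(z)=z1\{|z|>h\}$ to each of them. The risk $R_1(\theta)$ of $d_0$ is bounded and tends to 1 as $|\theta|\to\infty$. Writing $\phi$ and $\Phi$ for the standard normal density and distribution function,

$$S=\sum_jh\{\phi(\theta_j-h)+\phi(\theta_j+h)\}.$$

Suppose a convex combination satisfies (9). Its first coordinate is $z_1$ times a weight in $[0,1]$. Give $\theta_2,\dots,\theta_p$ independent $N(0,\nu)$ priors, and let $W_\nu(z_1)$ be the conditional mean of that weight given $z_1$. It does not depend on $\theta_1$. Each of the other coordinates has average risk at least $\nu/(1+\nu)$. By Jensen's inequality, as $\nu\to\infty$,

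$$E\{W_\nu(z_1)z_1-\theta_1\}^2\le R_1(\theta_1)-c'\sqrt{2/\pi}\,h\,\phi(\theta_1-h)+o(1).$$

Take a weak-* limit $W$ of the $W_\nu$ along a sequence. It has values in $[0,1]$. Put $b(z)=W(z)z-d_0(z)$. By weak lower semicontinuity of the risk,

$$E_\theta\{b^2+2b(d_0-\theta)\}<0\qquad\text{for every }\theta. \tag{16}$$

Also $|b(z)|\le|z|$, and $b\le0$ on $(h,\infty)$.

Integrate (16) against $e^{-\alpha(\theta-T)}1\{\theta>T\}$, where $\alpha,T>0$. The convolution $M$ of this function with $\phi$ satisfies

$$M'(z)=\phi(z-T)-\alpha M(z),\qquad M(z)\le\Phi(z-T),\qquad\int M=1/\alpha .$$

We obtain

$$0\ge\int\left\{(b^2+2\alpha b)M+2b(d_0-z)M-2b\,\phi(z-T)\right\}dz .$$

The first term integrates to at least $-\alpha$. The second vanishes outside $[-h,h]$ and integrates to at least $-4h^3\Phi(h-T)$. Letting $\alpha\to0$ gives

$$\int_h^\infty|b(z)|\phi(z-T)\,dz\le2h^3\Phi(h-T)+\int_{-\infty}^h|z|\phi(z-T)\,dz .$$

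The right side is $O\{\phi(h-T)\}$ as $T\to\infty$. For each $z>h$, the ratio $\phi(z-T)/\phi(h-T)$ increases to infinity. By monotone convergence, $b=0$ almost everywhere on $(h,\infty)$.

The reflected argument gives $b=0$ almost everywhere on $(-\infty,-h)$. At $\theta=0$, the left side of (16) then equals $E_0b^2\ge0$, a contradiction. □
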